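# PROPORTIONAL REPRESENTATION IN A SINGLE FORWARD PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router for simulation-augmented generation chooses $k$ of $n$ simulated individuals whose viewpoints should represent all $n$ proportionally. The standard rules with this guarantee fill the slate one seat at a time, and Anonymous (2026) propose replacing them by one forward pass of a shallow network. We ask which guarantees survive this replacement. Our main theorem constructs a network of constant depth and polynomial size that, given the viewpoint distances, selects exactly $k$ simulations whose mEJR+ factor is bounded by an absolute constant. One network serves every metric, slate size and subpopulation, and no group's quota is relaxed. We then show that some loss in distance is necessary under a standard complexity assumption: finding *any* slate that satisfies mPJR+ exactly is $\mathsf P$-complete. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no router of polynomial size and polylogarithmic depth always satisfies mPJR+, even when the embeddings are affine functions of the prompt.

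## 1 INTRODUCTION

Simulation-augmented generation (SAGE; Milli et al., 2026) answers a contested question by consulting simulations of people from a target population. Consulting all $n$ simulations is expensive, so a *router* picks a slate of $k$. Kraiczy et al. (2026) ask this slate to be proportional in a space of viewpoint embeddings: a cohesive group of $\ell n/k$ people should have $\ell$ representatives nearby. Their router predicts the embeddings and runs the clustering rule SEAR (Aziz et al., 2024), which satisfies the axiom mPJR+ (He et al., 2026).

**The question of depth.** Anonymous (2026) merge these two stages into one network that scores the simulations and keeps the top $k$. They train it on the *mEJR+ factor*, which measures how far distances must be stretched before every group is represented. Their evidence is empirical, and they leave routing for arbitrary subpopulations open. Before asking whether training finds a proportional shallow router, one should ask whether such a router exists. This is not obvious. SEAR takes $k$ dependent steps, because each choice depends on who paid for the earlier ones. Nor is there any slack in the budget, since $k$ disjoint groups can claim all $k$ seats.

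**Earlier work and what it leaves open.** Uniform sampling has constant depth, but needs $\Theta(k\log k)$ seats to reach each of $k$ well-separated groups of equal size. Constant-round parallel algorithms exist for Euclidean facility location and $k$-median (Czumaj et al., 2024; 2026). They control a total cost, which does not guarantee each group its share of seats. On the negative side, Fitzsimmons et al. (2025) show that several proportional voting *rules* are $\mathsf P$-hard. This does not limit a learned router, which may output any slate that satisfies the axiom.

**Our approach: every group is isolated or has weight to spare.** Enlarge a group's radius by a constant factor three times. If the enclosed population doubles each time, the surroundings hold eight times the weight the group needs, and a wasteful local procedure can serve it. Otherwise, at one of these scales, the enlarged group is a majority of its surroundings. Two such majorities either overlap or are far apart, so they form clusters without any greedy choice. The main work is to nest these clusters across all scales in constant depth, and to make the two mechanisms share exactly $k$ seats.

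We obtain three results.

- **Constant depth suffices for a constant factor.** One network of constant depth has bounded mEJR+ factor for all metrics, slate sizes and subpopulations (Theorem 1). To our knowledge, it is the first constant-depth rule with such a guarantee.
- **Few embeddings are needed.** A randomized version reads only $O(k^3\log n)$ embeddings and keeps the exact quotas (Corollary 1).
- **Exact proportionality is inherently sequential.** Every rule that satisfies mPJR+ is $\mathsf P$-hard (Theorem 2). On the hard instances, predicting and then clustering succeeds on every prompt with an affine predictor.

### 1.1 Preliminaries

**Slates and axioms.** Fix a prompt. The simulations $N=[n]$ carry a pseudometric $\Delta$, the distance between their viewpoints. A slate is a set $X\subseteq N$ of size $k$, where $1\le k<n$. Write $\Delta_\ell(i,X)$ for the $\ell$th smallest distance from $i$ to a member of $X$. A group $S\subseteq N$ is *$\ell$-large* if $|S|\ge \ell n/k$.

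**Definition 1** (Approximate mPJR+; He et al., 2026)**.** A slate $X$ satisfies $\gamma$-mPJR+ if, whenever $\ell\in[k]$, $S$ is $\ell$-large and $c\notin X$, at least $\ell$ members $x\in X$ have
$$\min_{i\in S}\Delta(i,x)\le\gamma\max_{i\in S}\Delta(i,c).$$
The case $\gamma=1$ is mPJR+.

**Definition 2** (mEJR+ factor; Anonymous, 2026)**.** The factor $\beta^\star(X)$ is the least $\beta\ge0$ such that, whenever $\ell\in[k]$, $S$ is $\ell$-large and $c\notin X$,
$$\min_{i\in S}\Delta_\ell(i,X)\le\beta\max_{i\in S}\Delta(i,c).$$
It is infinite if no such $\beta$ exists.

For a subpopulation $T\subseteq N$, both definitions are read with $T$ in place of $N$.

**Networks.** A *router* is a feed-forward ReLU network with Boolean inputs, integer weights and one output score per simulation. It selects the $k$ highest scores. Its size is the bit length of its description. Throughout, ties are broken by index. Distances are supplied through their squares, as $b$-bit integers. After rescaling, this covers rational metrics and Euclidean embeddings of finite precision.

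Call a map *shallow* if it has threshold circuits of constant depth and polynomial size. Shallow maps include unbounded AND and OR, counting, iterated addition, multiplication, comparison and sorting (Chandra et al., 1984), and any function of $O(\log n)$ bits. They are closed under polynomially many parallel calls and constantly many compositions. For integers $s$ and $t$, the indicator of $s\ge t$ equals $\mathrm{ReLU}(s-t+1)-\mathrm{ReLU}(s-t)$, so shallow maps have constant-depth ReLU networks of polynomial size. Conversely, each layer of a polynomial-size ReLU network is a shallow map on binary encodings.

## 2 PROPORTIONAL ROUTING IN CONSTANT DEPTH

For a subpopulation $T$, let $B(c,r)=\{i\in T:\Delta(c,i)\le r\}$. Put $C=17\cdot12^4$. We have not optimized this constant.

**Theorem 1** (Constant-depth routing)**.** *For all $n$ and $b$ there is a router of depth $O(1)$ and size $\mathrm{poly}(n,b)$ with the following property. Given the distances, a set $T\subseteq N$ and an integer $1\le k<|T|$, it selects $X\subseteq T$ with $|X|=k$ such that, for all $c\in T$, $r\ge0$ and $\ell\in[k]$,*
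$$|B(c,r)|\ge \ell|T|/k\quad\Longrightarrow\quad \Delta_\ell(c,X)\le Cr.$$
*In particular, $\beta^\star(X)\le C+1$ with respect to $T$.*

The depth is independent of $n$, $k$, $b$ and the geometry. Hence, whenever a constant-depth network computes Euclidean embeddings from the prompt, constantly many further layers turn it into a router with this guarantee. By sampling, most of the embeddings can be skipped.

**Corollary 1** (Routing from few embeddings)**.** *Let $0<\delta<1$. A constant-depth router that reads only the distances within a uniform sample of $O(k^3\log(n/\delta))$ simulations achieves $\beta^\star(X)\le2C+2$ with respect to all of $N$, with probability at least $1-\delta$.*

For the sake of the corollary, we work with any *quota* $q\ge1$ that satisfies $\lfloor |T|/q\rfloor=k$ and is a ratio of two $O(\log n)$-bit integers. The *weight* of a set $A\subseteq T$ is $\mu(A)=|A|/q$. We will construct $X\subseteq T$ of size $k$ such that
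$$\mu(B(c,r))\ge\ell\quad\Longrightarrow\quad\Delta_\ell(c,X)\le Cr.\tag{1}$$
Theorem 1 is the case $q=|T|/k$.

### 2.1 Serving Groups with Weight to Spare

Fix $A\subseteq T$ and an integer $1\le m\le|A|$. For $u\in T$, let $\rho(u)$ be the least radius with $|A\cap B(u,\rho(u))|\ge m$.

**Lemma 1** (Sparse cover)**.** *A shallow map finds $Y\subseteq A$ with $|Y|\le2|A|/m$ such that every $u\in T$ is within $7\rho(u)$ of $Y$.*

*Proof.* We first use randomness. Sample each member of $A$ independently with probability $1/m$. Independently of this, put $A$ in uniformly random order. Call $u\in T$ *exposed* if $B(u,7\rho(u))$ contains no sampled point. Each exposed $u$ *nominates* the earliest member of $A\cap B(u,3\rho(u))$. Let $Y$ consist of the sampled and the nominated points. The distance bound always holds.

To count the nominees we use a set $Z$ that the algorithm never computes. Scan $T$ in nondecreasing order of $\rho$, and add $z$ to $Z$ if $A_z=A\cap B(z,\rho(z))$ is disjoint from $A_{z'}$ for every $z'$ already added. Then $|Z|\le|A|/m$. Moreover, every $u\in T$ has some $z\in Z$ with $\rho(z)\le\rho(u)$ and $\Delta(u,z)\le2\rho(u)$.

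Suppose $u$ nominates $v$, and take this $z$. Let $v$ be the $t$th closest member of $A$ to $z$. Two events must have occurred.

1. Since $A_z\subseteq B(u,3\rho(u))$, the point $v$ is the earliest member of $A_z\cup\{v\}$.
2. Since $\Delta(z,v)\le5\rho(u)$ and $B(z,5\rho(u))\subseteq B(u,7\rho(u))$, none of the $t$ members of $A$ closest to $z$ was sampled.

These events are defined by $(z,v)$ alone. They are independent, with probabilities at most $1/m$ and $(1-1/m)^t$. Therefore
$$\mathbb E|Y|\le\frac{|A|}m+\frac{|Z|}{m}\sum_{t\ge1}\Big(1-\frac1m\Big)^t\le\frac{2|A|}m.$$

An integer exceeding $2|A|/m$ is at least $(2|A|+1)/m$. By Markov's inequality, the size bound holds with probability at least $1/(2|A|+1)\ge1/(3n)$.

We remove the randomness as in Adleman (1978). A *seed* consists of an order on $N$ and, for each $m\in[n]$, a subset of $N$ sampled at rate $1/m$. There are at most $2^{bn^2+3n}$ inputs $(\Delta,T,A,m)$. By a union bound, some list of $3n(bn^2+3n)$ seeds contains a successful seed for every input. Hard-wire this list, run all seeds in parallel, and keep the first result that meets the size bound. Each run consists of constantly many rounds of sorting, comparison and counting. □

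**Lemma 2** (One third of the entitlement)**.** *For every $A\subseteq T$, a shallow map finds $W(A)\subseteq A$ with $|W(A)|\le\mu(A)$ such that, for all $c\in T$, $R\ge0$ and integers $\ell\ge1$,*
$$\mu(A\cap B(c,R))\ge3\ell\quad\Longrightarrow\quad|W(A)\cap B(c,17R)|\ge\ell.$$

*Proof.* If $\mu(A)<3$, take $W(A)=\varnothing$. Otherwise apply Lemma 1 with $m=\lceil3q\rceil$. Assign each member of $A$ to its nearest point of $Y$, obtaining cells $V_y$. From each cell take the $\lceil\mu(V_y)/3\rceil$ members closest to $y$. These steps are shallow, and
$$|W(A)|\le|Y|+\mu(A)/3\le\mu(A).$$

Suppose $S=A\cap B(c,R)$ has weight at least $3\ell$. Then $\rho(c)\le R$, so $c$ is within $7R$ of $Y$, and every member of $S$ is within $8R$ of its cell's center. If $V_y$ meets $S$, then $\Delta(c,y)\le9R$, and at least $\lceil\mu(S\cap V_y)/3\rceil$ of the points taken from $V_y$ are within $8R$ of $y$. Summing over cells gives at least $\ell$ points within $17R$ of $c$. □

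### 2.2 Nesting the Isolated Groups

Let $r_j=12^{j-2}$, and consider the *levels* $j=0,\dots,J$, where $J=b+5$. A point $c\in T$ is *stable at level $j$* if
$$\mu(B(c,r_j))\ge1\qquad\text{and}\qquad\mu(B(c,12r_j))<2\mu(B(c,r_j)).$$

Two points stable at level $j$ are at distance at most $2r_j$ or more than $11r_j$. Otherwise their $r_j$-balls would be disjoint, and both would lie in the $12r_j$-ball around the center of the lighter one, contradicting its stability.

So being within $2r_j$ is an equivalence relation on the points stable at level $j$. Call the smallest index in each class a *leader* of level $j$. Distinct leaders of level $j$ are more than $11r_j$ apart.

**Anchors.** Each $x\in T$ has an *anchor*, initially $a_{-1}(x)=x$. If a leader $h$ of level $j$ satisfies $\Delta(a_{j-1}(x),h)\le5r_j$, we say that the anchor *moves* and set $a_j(x)=h$. Such a leader is unique. Otherwise we set $a_j(x)=a_{j-1}(x)$. Summing the earlier moves gives the invariant
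$$\Delta(x,a_{j-1}(x))\le5\sum_{i<j}r_i\le r_j/2.\tag{2}$$

**Clusters.** A leader $h$ of level $j$ defines the level-$j$ *cluster*
$$K(j,h)=\{x\in T:\Delta(a_{j-1}(x),h)\le3.5\,r_j\}.$$
We add $T$ as a *root* cluster at level $J+1$. Clusters at different levels count as distinct even if they are equal as sets. The *owner* of $x$ is the lowest-level cluster containing $x$, and $A_K$ is the set of points owned by $K$.

**Lemma 3** (Structure of the clusters)**.**

1. *Every cluster has weight at least $1$. A cluster of level $j\le J$ has diameter at most $8r_j$.*
2. *If $c$ is stable at level $j$, then some cluster $K$ satisfies $B(c,r_j)\subseteq K\subseteq B(c,6r_j)$.*
3. *Clusters of the same level are disjoint. If two clusters of different levels meet, the higher contains the lower.*
4. *For $c\in T$ and $s\le J$, the members of $B(c,r_s)$ that lie in no cluster of level at most $s$ have at most two distinct owners.*

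*Proof.* By (2), $B(h,3r_j)\subseteq K(j,h)\subseteq B(h,4r_j)$. This gives part 1. It also gives part 2, because a stable point is within $2r_j$ of its leader.

Every $x\in K(j,h)$ has $a_j(x)=h$. Hence clusters of one level are disjoint, and the members of a cluster share all later anchors. Membership in a higher cluster depends only on those anchors, which gives part 3.

For part 4, let $S'$ be the set in question, and assume it is nonempty. Let $j>s$ be the least level at which a cluster meets $S'$. If that cluster is the root, it owns all of $S'$. Otherwise pick $x\in S'\cap K(j,h)$. For each $x'\in S'$, two applications of (2) give
$$\Delta(a_{j-1}(x'),h)\le\tfrac12r_j+2r_s+\tfrac12r_j+3.5\,r_j\le5r_j.$$
So $a_j(x')=h$ throughout $S'$. The points of $S'\cap K(j,h)$ are owned by $K(j,h)$. The remaining points of $S'$ lie in no cluster of level at most $j$ and share all later anchors, so they share an owner. □

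The anchors are defined by a recursion with $J+1$ steps, which a shallow map cannot simply follow. However, only a few of the steps depend on the past.

**Lemma 4** (Anchors in constant depth)**.** *A shallow map computes all the anchors $a_j(x)$.*

*Proof.* Stability and leadership are decided by counting and comparison. Fix $x$. At level $j$, at most one leader $h$ lies within $5.5\,r_j$ of $x$. By (2), it is the only possible destination of the anchor. If there is no such leader, the anchor stays. If $\Delta(x,h)\le4.5\,r_j$, the anchor moves. In the remaining case, call level $j$ *ambiguous*.

At an ambiguous level, $B(x,r_j)$ and $B(h,r_j)$ are disjoint subsets of $B(h,12r_j)$. Stability of $h$ gives $|B(x,r_j)|<|B(h,r_j)|$. Both balls lie in $B(x,r_{j+1})$, so
$$|B(x,r_{j+1})|>2|B(x,r_j)|.$$
There are therefore at most $\log_2n$ ambiguous levels.

Number the ambiguous levels by counting. Try in parallel all strings of $\lfloor\log_2n\rfloor$ bits, reading the $t$th bit as a guess of whether the anchor moves at the $t$th ambiguous level. There are at most $n$ strings. Under a guess, $a_j(x)$ is the destination of the last move at or below level $j$, or $x$ if there is none. Check the defining recursion at all levels in parallel. The correct guess passes, and by induction on $j$ every guess that passes yields the true anchors. □

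### 2.3 Assembling the Slate

By Lemma 3(3), the clusters form a tree. The parent of a cluster is the lowest cluster of higher level that contains it, and each $K$ is the disjoint union of $A_K$ and its children.

> **Algorithm 1** Constant-depth router
>
> **Require:** distances $\Delta$, subpopulation $T$, quota $q$
>
> 1. Compute the leaders, anchors, clusters and owners.
> 2. Compute $W(A_K)$ for all clusters $K$ in parallel. Let $W$ be the union of these sets.
> 3. For each $K$, set $t_K=\lfloor\mu(K)\rfloor-|W(A_K)|-\sum_{D\text{ child of }K}\lfloor\mu(D)\rfloor$.
> 4. List $T\setminus W$ so that each $K\setminus W$ occupies an interval $I_K$ of positions.
> 5. Place $t_K$ tokens on the first position of $I_K$. Let $\tau[u,v]$ be the number of tokens on positions $u,\dots,v$.
> 6. Mark position $v$ if $\tau[u,v]\ge v-u+1$ for some $u\le v$.
> 7. **return** $X=W\cup\{\text{simulations at marked positions}\}$.

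For step 4, label $x$ at each level by the leader of its cluster at that level, or by $0$ if it has none. Sort the label sequences lexicographically, highest level first. Each cluster consists of exactly the points with a certain label prefix, so it forms an interval.

**Lemma 5** (Exact quotas)**.** *The output satisfies $|X|=k$, and $|X\cap K|\ge\lfloor\mu(K)\rfloor$ for every cluster $K$.*

*Proof.* By Lemma 2, the total subtracted in step 3 is an integer no larger than $\mu(K)$. Hence $t_K\ge0$. Write $D\preceq K$ if $D$ is $K$ or a descendant of $K$. Telescoping and using $q\ge1$,
$$\sum_{D\preceq K}t_D=\lfloor\mu(K)\rfloor-|W\cap K|\le|I_K|.\tag{3}$$
In particular, $t_K=0$ when $I_K$ is empty, so step 5 is well defined.

Imagine walking along the list, collecting the tokens at each position and then spending one if any are held. The number held at $v$ before spending obeys the queue recursion of Lindley (1952), with $Q_0=0$:
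$$Q_v=\tau[v,v]+\max(Q_{v-1}-1,0)=\max_{u\le v}\big(\tau[u,v]-(v-u)\big).$$
So the marked positions are exactly those at which a token is spent. By (3) there are $k-|W|$ tokens in total, and thus $|X|\le k$.

Fix $K$. If every position of $I_K$ is marked, then $K\subseteq X$ and the claim for $K$ holds. Otherwise let $v\in I_K$ be unmarked, so that $Q_v=0$, and let $e$ be the last position of $I_K$.

For $v<u\le e$, every token on $[u,e]$ belongs to a proper descendant of $K$ whose interval lies inside $[u,e]$. The maximal such descendants have disjoint intervals, so (3) gives $\tau[u,e]\le e-u+1$. Restarting the recursion at $v$ shows that $Q_e\le1$, so no token is carried past $e$. Every token placed in $I_K$ is therefore spent in $I_K$. By (3), $|X\cap K|\ge\lfloor\mu(K)\rfloor$. For the root, this says $|X|\ge k$. □

**Lemma 6** (Depth)**.** *Algorithm 1 is shallow.*

Lemmas 2 and 4 supply the two nontrivial steps. The remaining bookkeeping is in Appendix B.

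*Proof of Theorem 1.* Use the indicator of $X$ as the score vector. Lemma 6 gives the depth and size, and Lemma 5 gives $|X|=k$. It remains to prove (1).

Suppose $\mu(B(c,r))\ge\ell$. Decreasing $r$ to the largest distance from $c$ within this ball, we may assume that $r=0$ or $1\le r\le2^b$.

If $r=0$, then $c$ is stable at level $0$, because $12r_0<1$. By Lemma 3(2), $B(c,0)$ is a cluster, and by Lemma 5 it contains $\ell$ members of $X$.

Otherwise let $j$ be least with $r_j\ge r$, and put $s=j+3$. Then $s\le J$ and $r_s<12^4r$. It suffices to find $\ell$ members of $X$ within $17r_s$ of $c$.

*Case 1: $c$ is stable at level $j$, $j+1$ or $j+2$.* By Lemma 3(2), some cluster contains $B(c,r)$ and lies within $6r_{j+2}$ of $c$. By Lemma 5, it contains $\ell$ members of $X$.

*Case 2: $c$ is stable at none of these levels.* The weight then at least doubles three times, so $S=B(c,r_s)$ has $\mu(S)\ge8\ell$. Let $S_0$ be the part of $S$ covered by clusters of level at most $s$.

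Suppose first that $\mu(S_0)\ge2\ell$. Among the clusters of level at most $s$ that meet $S$, take those that are maximal in the tree. They are disjoint, they cover $S_0$, and they lie within $9r_s$ of $c$. Each such $K$ has weight at least $1$, so it contains at least $\lfloor\mu(K)\rfloor\ge\mu(K)/2$ members of $X$. Together they contain at least $\ell$.

Suppose instead that $\mu(S_0)<2\ell$. Then $\mu(S\setminus S_0)>6\ell$. By Lemma 3(4), some cluster $K$ has $\mu(A_K\cap S)\ge3\ell$. By Lemma 2, the set $W(A_K)\subseteq X$ has $\ell$ members within $17r_s$ of $c$. This proves (1).

Finally, take $q=|T|/k$. If an $\ell$-large group lies within distance $r$ of $c$, then (1) and the triangle inequality give $\Delta_\ell(i,X)\le(C+1)r$ for every member $i$ of the group. □

*Proof of Corollary 1.* Let $m=\lceil2k(2k+1)^2\ln(nk/\delta)\rceil$. If $m\ge n$, apply Theorem 1. Otherwise draw a uniform $m$-subset $T$ and run Algorithm 1 on it with $q=m/(k+\frac12)$. Then $q\ge1$ and $\lfloor|T|/q\rfloor=k$.

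For $c\in N$ and $\ell\in[k]$, consider the smallest ball around $c$ that is $\ell$-large in $N$. Its expected number of sampled points is at least $\ell m/k$, whereas $\ell q=(1-\frac1{2k+1})\,\ell m/k$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so the ball has fewer than $\ell q$ sampled points with probability at most $\delta/(nk)$. With probability at least $1-\delta$, none of these $nk$ events occurs.

In that case, let an $\ell$-large group lie within $r$ of $c$. Pick a sampled point $c'$ within $r$ of $c$. Then $\mu(B(c',2r))\ge\ell$. By (1), every member of the group has $\ell$ representatives within $2r+2Cr$. □

## 3 EXACT PROPORTIONALITY IS INHERENTLY SEQUENTIAL

Routers for SAGE are evaluated by how often they satisfy mPJR+ exactly. We show that satisfying it on every prompt can require evaluating an arbitrary circuit.

**Theorem 2** (Hardness for every rule)**.** *From a Boolean circuit $F$ on $d$ inputs, one can construct in logarithmic space a population $N$, a slate size $k$, a set $D\subseteq N$ and Euclidean embeddings $z_i(p)$ for prompts $p\in\{0,1\}^d$ such that:*

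1. *every coordinate of $z_i(p)$ is $0$, $1$, $p_t$ or $1-p_t$ for some $t$, and all embeddings have the same norm;*
2. *every slate that satisfies mPJR+ on prompt $p$ contains a majority of $D$ if and only if $F(p)=1$.*

**Corollary 2.** *Finding an mPJR+ slate is $\mathsf P$-complete. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, there is a family of populations with affine embeddings on which no routers of polynomial size and polylogarithmic depth satisfy mPJR+ for all prompts. This holds even if the weights are chosen separately for each population.*

### 3.1 Construction

**From a circuit to a graph.** We use the standard encoding by a lexicographically first maximal independent set (Cook, 1985). Write $F$ with NOR gates over the literals $p_t$ and $1-p_t$. Form a graph with a vertex for each literal and each gate. Join complementary literals, and join each gate to its inputs. Let $g$ be the number of vertices.

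Give true literals *time* $1$, false literals time $2$, and the gates times $3,4,\dots$ in topological order. All times are at most $g$, and adjacent vertices have different times. Call an independent set *greedy* if every vertex outside it has an earlier neighbor inside it. By induction on time, the only greedy set is the set of vertices that evaluate to true.

**The population.** Take $2g+1$ disjoint copies of the graph, and set
$$k=(2g+1)g+1,\qquad \sigma=(k+1)^2,\qquad q=g\sigma-k,\qquad n=kq.$$
The population has three parts:

- one *delegate* $d_v$ for each of the $k-1$ vertices $v$;
- $k+1$ *hubs*;
- a *crowd* of $n-2k$ further individuals.

Within the crowd, choose disjoint blocks of size $\sigma$. Each edge receives one block, shared by its two endpoints. Each vertex then receives private blocks until it has $g$ blocks in all. There is room, because $n-2k\ge(k-1)g\sigma$. Let $E_v$ be the union of the blocks of $v$, so that $|E_v|=q+k$. Let $D$ consist of the delegates of the $2g+1$ copies of the output gate.

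**The embeddings.** Define a symmetric similarity $w$ between distinct individuals:

- $w(d_v,i)=g+2-\mathrm{time}(v)$ for $i\in E_v$, which is at least $2$;
- $w=1$ between a hub and a crowd member;
- $w=0$ for all other pairs.

Give each pair $\{i,j\}$ its own coordinates, with $z_i$ and $z_j$ both equal to $1$ on $w(i,j)$ of them and all other entries $0$. Only pairs $\{d_v,i\}$ with $v$ a literal and $i\in E_v$ depend on the prompt. For such a pair, use $g$ constant coordinates and one coordinate equal to the literal. Also give each of the two individuals a private coordinate equal to the complementary literal, so that its number of ones does not depend on $p$.

Pad with constant private coordinates until every vector has $L=n(g+1)$ ones. Part 1 of Theorem 2 now holds, and for $i\ne j$,
$$\|z_i-z_j\|^2=2L-2w(i,j).$$
Thus greater similarity means smaller distance.

### 3.2 Analysis

*Proof of Theorem 2.* Let $X$ satisfy mPJR+, and let $I=\{v:d_v\in X\}$.

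*Every vertex outside $I$ has an earlier neighbor in $I$.* Let $v\notin I$. The group $S=E_v\setminus X$ has at least $q$ members. Apply mPJR+ with $\ell=1$ and $c=d_v$. Some $x\in X$ is at least as close to some $i\in S$ as $d_v$ is, and $x\ne i$. So $x=d_u$ for a vertex $u$ with $i\in E_u$ and $\mathrm{time}(u)\le\mathrm{time}(v)$. Since $u\ne v$ and $E_u$ meets $E_v$, the two vertices are adjacent, and hence $u$ is strictly earlier.

*The set $I$ spans at most $g$ edges.* Let $e$ be the number of edges with both endpoints in $I$, and let $\eta\le k-|I|$ be the number of selected hubs. Let $U$ consist of the unselected crowd members outside $\bigcup_{v\in I}E_v$. This union has size $|I|(q+k)-e\sigma$, so
$$|U|\ge kq-3k-|I|(q+k)+e\sigma.$$

Some hub $c$ is unselected, and it has similarity $1$ with all of $U$. The only selected individuals with positive similarity to a member of $U$ are the $\eta$ hubs. By mPJR+, therefore,
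$$|U|<(\eta+1)q\le(k-|I|+1)q.$$
Combining the two bounds and using $|I|\le k-1$ gives
$$e\sigma<q+3k+k|I|\le g\sigma+k^2+k<(g+1)\sigma.$$
Hence $e\le g$.

At least $g+1$ of the $2g+1$ copies therefore contain no edge within $I$. In each of them, $I$ is the greedy set, so the output delegate is selected exactly when $F(p)=1$. These copies determine the majority in $D$. □

*Proof of Corollary 2.* Circuit evaluation is $\mathsf P$-complete (Ladner, 1975), and SEAR finds an mPJR+ slate in polynomial time. This gives the first claim. For the second, apply Theorem 2 to polynomial-size circuits for a language in $\mathsf P\setminus(\mathsf{NC}/\mathrm{poly})$. Routers of polynomial size and polylogarithmic depth, followed by top-$k$ selection and a majority vote over $D$, would place that language in $\mathsf{NC}/\mathrm{poly}$. □

The construction relies on small differences between distances. A variant gives a barrier at a constant factor.

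**Proposition 1.** *If a shallow map finds a $\gamma$-mPJR+ slate in every metric for some $1\le\gamma<\sqrt2$, then a shallow map finds a maximal independent set in every graph.*

*Proof.* Build the population above from an arbitrary graph on $g$ vertices, without times. Put $d_v$ at distance $1$ from $E_v$, the hubs at distance $\sqrt2$ from the crowd, and all other distinct pairs at distance $2$. These distances lie in $[1,2]$, so they form a metric. Since $\gamma<\sqrt2$ and $\gamma\sqrt2<2$, both steps in the proof of Theorem 2 still apply. Every vertex outside $I$ has a neighbor in $I$, and $I$ spans at most $g$ edges. Output the restriction of $I$ to the first copy in which it is independent. □

Maximal independent sets can be found in polylogarithmic depth (Luby, 1986), but we know of no constant-depth threshold circuits for the problem.

## 4 DISCUSSION

Whether clustering can be folded into a single forward pass depends on the guarantee required. A bounded mEJR+ factor is attainable with exact quotas, for all subpopulations and slate sizes. Exact mPJR+ is not attainable unless all of $\mathsf P$ can be parallelized, however well the router is trained. In the worst case, then, the factor is a more suitable measure for shallow routers than the rate of exact satisfaction.

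The results have limits. Theorem 1 shows that suitable weights exist. It does not show that reinforcement learning finds them, or that two hidden layers suffice. It concerns the geometry supplied to the network, so prediction error must be accounted for separately. Its constant, about $3.5\cdot10^5$, is far above the factor $3$ that SEAR attains sequentially, and we do not determine the best constant at constant depth. A much smaller constant is available with weaker quotas: Lemma 2 with $A=T$ uses at most $k$ seats and gives every member of a $3\ell$-large group $\ell$ representatives at factor $18$. Finally, the impossibility in Corollary 2 is conditional and needs $k$ to grow with the instance.

## A RELATED WORK

**Social choice.** Proportional clustering originates with Chen et al. (2019). The axioms used here are metric versions, developed by Kellerhals & Peters (2024) and He et al. (2026), of those of Brill & Peters (2023). The case $\ell=1$ of Theorem 1 is a constant approximation to the individual fairness of Jung et al. (2020). Corollary 1 follows the sampling approach of Kraiczy et al. (2026), and uses the classical gap between the Hare and Droop quotas to absorb the sampling error. Connor (2026) studies a different resource, the number of rejected proposals needed to learn a proportional approval committee.

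**Parallel complexity of voting.** The closest predecessor of Theorem 2 is Fitzsimmons et al. (2025), who reduce lexicographically first maximal independent set to the Method of Equal Shares. We borrow their correspondence of vertices with candidates and edges with voters. Their proof follows the execution of the rule. In our construction, the hubs and the repeated copies force every slate that satisfies the axiom to encode the answer.

**Parallel clustering.** Blelloch & Tangwongsan (2010) give polylogarithmic-depth algorithms for $k$-center and facility location. Czumaj et al. (2024) combine independent sampling with locally minimal random labels to bound the expected cost of facility location. Lemma 1 uses the same two ingredients, but lets only exposed points nominate, which yields a distance bound for every point. Its set $Z$ is the greedy packing of Mettu & Plaxton (2003) and Jung et al. (2020). Czumaj et al. (2026) obtain a constant approximation with exactly $k$ centers for Euclidean $k$-median and $k$-means in constantly many massively parallel rounds. The test of whether a ball's weight doubles is a form of ball growing (Awerbuch, 1985), and laminar families built from balls appear in fault-tolerant clustering (Hajiaghayi et al., 2016).

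## B DETAILS OMITTED FROM SECTION 2

*Proof of Lemma 6.* Every test on distances compares a rational multiple of one distance with another distance or with a fixed threshold. After squaring, it is a comparison of integers with $O(b+\log n)$ bits. Every floor, ceiling or comparison of weights is a function of $O(\log n)$ bits once the relevant sets have been counted.

In step 1, there are at most $n(J+1)+1$ possible clusters, and each gets its own part of the circuit. Lemma 4 provides the anchors. Cluster membership is then one comparison. Ownership and the parent relation are given by formulas with constantly many quantifiers over points and clusters, so they are shallow.

Step 2 consists of polynomially many parallel calls to Lemma 2. The seed list of Lemma 1 works for every input, so it does not matter that the sets $A_K$ are themselves computed.

Step 3 is counting and iterated addition. Step 4 sorts keys of polynomial length. In step 5, the first position of each $I_K$ is a minimum over at most $n$ positions, and each of the at most $n^2$ values $\tau[u,v]$ is a sum of polynomially many integers. Steps 6 and 7 are comparisons followed by an OR.

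Algorithm 1 is thus a composition of constantly many shallow maps. □
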